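# Learning Simple Policies under Conditional Stochastic Constraints: Exact Rates for Regular Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraints of a contextual stochastic optimization problem are known, a simple optimal policy can be learned quickly, however complicated the conditional distribution is. We determine how much of this survives when the constraints are conditional expectations that must also be learned. We treat smooth convex programs near a nondegenerate solution, with uncertainty entering through finitely many conditional means of bounded variables. Risk is excess cost plus mean constraint violation. Each such program is either *flat* or *curved*; mean-variance portfolio selection with at least three assets and a binding return target is curved. Flat programs need no predictions. In curved programs, predictions with uniform error $\varepsilon$ give risk $O(\varepsilon^3+\sqrt{\log|\Pi|/n})$ for any finite class $\Pi$ containing the optimal policy, and the term $\varepsilon^3$ is unavoidable even for two constant policies. Suppose next that the optimal policy is a linear decision rule, and that the conditional means and a positive covariate density are $\beta$-Hölder on $[0,1]^p$ with $\beta\le1$. Then the minimax risk of every curved program has exact order $n^{-\min\{1/2,\gamma\}}$, where $\gamma=2\beta(3p+8\beta)/(p+4\beta)^2$. In Lipschitz models the root-$n$ rate thus holds for up to six covariates and fails from seven on. For fully uncertain costs and constraints we also find, up to a logarithm, the price of being feasible at every context with high probability. Without nondegeneracy, even a constant optimal policy may allow no polynomial gain over predicting and then optimizing.

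## 1. Introduction

This paper is about contextual stochastic optimization (CSO) with stochastic constraints:

$$
z^*(x)\in\operatorname*{argmin}_{z\in\mathcal Z}\ \mathbb E[c(z;Y)\mid X=x]\quad\text{s.t.}\quad \mathbb E[G_k(z;Y)\mid X=x]\le0,\quad k=1,\dots,m. \tag{1}
$$

Here $X$ is a context, $Y$ is an uncertain outcome, and $\mathcal Z\subset\mathbb R^d$ is compact and convex. From $n$ independent copies of $(X,Y)$ we must produce a policy, that is, a map $\pi$ from contexts to $\mathcal Z$. A learned policy may be infeasible, so we define its risk as

$$
R(\pi)=\big(\mathbb E[c(\pi(X);Y)-c(z^*(X);Y)]\big)_++\sum_{k=1}^m\mathbb E\Big[\big(\mathbb E[G_k(\pi(X);Y)\mid X]\big)_+\Big].
$$

The main statistical argument for integrating prediction and optimization is that $z^*$ can be far simpler than the conditional law of $Y$. With known constraints this argument is sound. If $z^*$ lies in a finite class $\Pi$ of feasible policies and costs are bounded, minimizing empirical cost gives risk $O(\sqrt{\log|\Pi|/n})$. Neither the dimension of $X$ nor the smoothness of the conditional law matters.

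Kallus and Mao (2023) build forests on this idea and extend them to (1) in their Appendix A. They note there that their splitting criterion may neglect the covariates that determine the constraints. They also leave open how to control violations, and warn that doing so may bring back the curse of dimensionality. The underlying question does not depend on forests:

> ***If the constraints are uncertain, how much of the conditional distribution must one learn in order to learn a simple decision?***

We answer it for regular problems (Assumption 1). These are smooth and convex, affine in a bounded vector $Y$, and have conditional means near a nondegenerate parameter.

Our contributions are the following. In Section 2 we divide regular problems into flat and curved ones. Curvature arises when shadow prices and constraint normals can move together while the optimal decision stays fixed. In Section 3 we show that flat problems keep the policy-class rate. In curved problems some prediction is necessary, but its error enters only at *third* order, and this order is optimal.

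Section 4 contains the main result: the exact minimax rate of every regular problem when $z^*$ is a linear decision rule and the model is $\beta$-Hölder with $\beta\le1$. For curved problems with many covariates, the exponent is about six times that of nonparametric prediction. That section also treats feasibility at every context and shows that regularity cannot be dropped. Section 5 discusses related work and Section 6 concludes. All proofs are in the appendices.

### 1.1. Running Examples

**Example 1 (Mean-Variance Portfolio).** Let $\xi\in\mathbb R^{d+1}$ be returns in a compact set with nonempty interior. The weights $w$ sum to one and are parametrized by their first $d$ entries $z$. For a return target $r_0$, set $G=r_0-w^\top\xi$ and $c=(w^\top\xi-r_0)^2$. When the target binds with a positive multiplier, the solution is the usual minimum-variance portfolio. Both functions are affine in the vector $Y$ that lists $\xi$ and the distinct entries of $\xi\xi^\top$.

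**Example 2 (Production Planning).** Minimize $\frac12z^\top Qz-y_0^\top z$, with $Q$ positive definite, subject to expected resource use not exceeding expected capacity. The margins $y_0$ and the capacities are uncertain. The consumption rates may be known or uncertain.

**Example 3 (A Forest That Avoids the Necessary Split).** Let $X$ be uniform on $[0,1]^p$ with $p\ge2$. Put $\xi=2X_1-1$, $\mathcal Z=[-1,1]^2$, and

$$
G=z_1+\xi z_2/2,\qquad c=|z|^2/2-(1+\xi/2)\,G.
$$

Then $z^*\equiv0$, with multiplier $1+\xi/2$.

Average $c$ and $G$ over a region where $\xi$ has mean $\mu$ and variance $s^2$. The averaged problem projects the point $(1+\mu/2)(1,\mu/2)+(0,s^2/4)$ onto the half-plane $z_1+\mu z_2/2\le0$. Its value is $-s^4/(32+8\mu^2)$.

The oracle criterion of Kallus and Mao minimizes the probability-weighted sum of these values over the two children. If $x_1$ has not been split, then $\mu=0$ and $s^2=1/3$. A split on $x_1$ makes both children's values strictly larger, while any other split leaves them unchanged. So, as long as another coordinate is a candidate, the population tree never splits on $x_1$. At every depth it decides $(0,1/12)$, and its mean violation is $1/96$. The covariate $X_1$ has no effect on the optimal decision, yet it cannot be ignored.

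## 2. Flat and Curved Problems

### 2.1. Regular Problems

We take $Y$ in a compact set $\mathcal Y\subset\mathbb R^q$. We take $c$ and $G=(G_1,\dots,G_m)$ to be affine in $y$ and infinitely differentiable in $z\in\mathbb R^d$. Affinity is no restriction when there are finitely many scenarios, since $Y$ can then be a vector of scenario indicators. Write

$$
\theta(x)=\mathbb E[Y\mid X=x],\qquad S(\theta)=\operatorname*{argmin}\{c(z;\theta):z\in\mathcal Z,\ G(z;\theta)\le0\},
$$

so that $z^*(x)=S(\theta(x))$. The symbol $\nabla$ denotes derivatives in $z$.

**Assumption 1 (Regular Problem).** There is a point $\theta^\circ$ in the interior of the convex hull of $\mathcal Y$ at which the following conditions hold:

1. The functions $c(\cdot;\theta)$ and $G_k(\cdot;\theta)$ are convex for all $\theta$ near $\theta^\circ$.
2. There is a solution $z^\circ$ in the interior of $\mathcal Z$, and its set $B$ of active constraints is nonempty.
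3. The matrix $A=\nabla G_B$ has full row rank, the multipliers $\lambda\in\mathbb R^B$ are positive, and the Hessian $H$ of the Lagrangian is positive definite on $\ker A$.
4. The derivative $S'(\theta^\circ)$ has rank $d$.

Conditions 1–3 are standard in sensitivity analysis (Bonnans and Shapiro 2000). Apply the implicit function theorem to the Karush–Kuhn–Tucker (KKT) system. It shows that $S$ and $\lambda$ are single-valued and smooth near $\theta^\circ$, and that all the conditions persist with the same $B$. Condition 4 says that the data can move the solution in every direction. A deterministic equality such as a budget should therefore be eliminated first, as in Example 1.

Throughout, $\Theta$ is a fixed, sufficiently small closed ball around $\theta^\circ$, and $\theta(x)\in\Theta$ for all $x$. By condition 3 there is a point $z^{\rm s}\in\mathcal Z$ that is strictly feasible for every $\theta\in\Theta$.

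We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for $L^2$ norms. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the problem and on fixed model parameters. They never depend on $n$, $\varepsilon$ or a finite class $\Pi$.

**Lemma 1 (Shape of the Risk).** *Let $\ell(z,\theta)=|G_B(z;\theta)|+|z-S(\theta)|^2$. Under Assumption 1, $G_k(z;\theta)_+\lesssim\ell(z,\theta)$ on $\mathcal Z\times\Theta$ for all $k$, and every policy satisfies*

$$
R(\pi)\asymp\mathbb E\,\ell(\pi(X),\theta(X)).
$$

Thus errors across the active constraints are charged at first order, and errors along them at second order.

### 2.2. Perturbation Analysis of the Optimal Solution

Kallus and Mao expand the optimal solution to first order. We need the next term, in the directions where the first one vanishes. Define the matrix $\Gamma(z)$ by $G_B(z;\theta+v)=G_B(z;\theta)+\Gamma(z)v$.

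**Lemma 2 (Second-Order Motion of the Solution).** *Under Assumption 1, fix $\theta\in\Theta$ and $v\in\ker S'(\theta)$. Let $b=S''(\theta)[v,v]$ and $\dot\lambda=\lambda'(\theta)v$, and let $\dot A$ be the Jacobian of $z\mapsto\Gamma(z)v$ at $S(\theta)$. Then*

$$
Ab=0,\qquad b^\top Hb=-2\dot\lambda^\top\dot Ab.
$$

*Moreover, $b=0$ if and only if $\dot A^\top\dot\lambda\in\operatorname{range}(A^\top)$. If $b\neq0$, then $\dot Ab\ne0$.*

**Definition 1.** A regular problem is *flat* if $S''(\theta)[v,v]=0$ for all $\theta$ in some neighborhood of $\theta^\circ$ and all $v\in\ker S'(\theta)$. Otherwise it is *curved*. It is *fully uncertain* if $|B|<d$ and the affine map $\theta\mapsto(G_B,\nabla G_B,\nabla c)(z^\circ;\theta)$ is onto.

By Lemma 2, a problem is flat if $|B|=d$ or if $\nabla G_B$ does not depend on $y$.

A fully uncertain problem is curved. To see this, number the constraints so that $1\in B$, and pick $e\notin\operatorname{range}(A^\top)$. Choose $v$ so that, at $z^\circ$, it adds $e$ to $\nabla G_1$, adds $-\lambda_1e-\nabla G_1$ to $\nabla c$, and leaves $G_B$ and the other active gradients unchanged. The linearized KKT system then gives $S'v=0$ and $\dot\lambda=(1,0,\dots,0)$. Hence $\dot A^\top\dot\lambda=e$.

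**Revisiting the Running Examples.** In Example 1, the mean of $\xi$ determines $(G,\nabla G)$ bijectively. The second moments then move $\nabla c$ freely, because $w\ne0$. So a regular instance with at least three assets is fully uncertain. A regular instance of Example 2 is flat if the consumption rates are known. It is fully uncertain if they are uncertain too and fewer than $d$ resources bind.

## 3. Learning with Black-Box Predictions

We first allow an arbitrary covariate space and assume no smoothness. The learner is given a fixed predictor $\tilde\theta$ with values in $\Theta$, and a number $\varepsilon\in(0,1]$ with $\sup_x|\tilde\theta(x)-\theta(x)|\le\varepsilon$. The plug-in policy $S(\tilde\theta)$ has risk $O(\varepsilon)$. Write $\tilde A(x)=\nabla G_B(S(\tilde\theta(x));\tilde\theta(x))$.

**Algorithm 1 (Two Least-Squares Fits).**

1. Discard each $\pi\in\Pi$ with $\sup_x|\pi(x)-S(\tilde\theta(x))|>(1+L_S)\varepsilon$, where $L_S$ is the Lipschitz constant of $S$ on $\Theta$.
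2. On half of the data, fit $\tilde\pi\in\Pi$ by least squares to the response $V=S(\tilde\theta(X))+S'(\tilde\theta(X))(Y-\tilde\theta(X))$.
3. On the other half, put $W=\tilde A(X)\tilde\pi(X)-G_B(\tilde\pi(X);Y)$ and return
$$
\hat\pi\in\operatorname*{argmin}_{\pi\in\Pi}\sum_i\Big\{\varepsilon^2|\pi(X_i)-V_i|^2+|\tilde A(X_i)\pi(X_i)-W_i|^2\Big\}.
$$

**Theorem 1 (Prediction Error Enters at Third Order).** *Suppose Assumption 1 holds, and let $\Pi$ be a finite class of policies.*

1. *If the problem is flat and $z^*\in\Pi$, a procedure that uses no predictor has $\mathbb ER(\hat\pi)\lesssim\sqrt{\log(2|\Pi|)/n}$.*
2. *If some $\pi\in\Pi$ has $\sup_x|\pi(x)-z^*(x)|\le\alpha\le\varepsilon$, then Algorithm 1 satisfies*
$$
\mathbb ER(\hat\pi)\lesssim\varepsilon^3+\alpha+\sqrt{\log(2|\Pi|)/n}.
$$
3. *If the problem is curved, then for each small $\varepsilon$ there are a constant predictor $\tilde\theta$ and a class $\Pi$ of two constant policies with the following property. For every $n$ and every procedure, there is a law with $X$ uniform on $[0,1]$, $z^*\in\Pi$ and $\sup|\tilde\theta-\theta|\le\varepsilon$ under which $\mathbb ER(\hat\pi)\gtrsim\varepsilon^3$.*

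All our lower bounds allow the procedure to return any policy, inside or outside the class. Fixing $\varepsilon$ in part 3 shows that, in a curved problem, knowing that one of two given decisions is optimal everywhere does not permit uniformly consistent learning.

The cube has a simple source. Unpredicted variation of size $\varepsilon$ in both prices and normals shifts the apparent solution by $\varepsilon^2$. Since $Ab=0$, this shift runs along the averaged constraints. But $\dot Ab\ne0$, so the true constraints are tilted against it by an angle of order $\varepsilon$. The resulting violation has order $\varepsilon^3$.

Part 2 covers nonparametric policies through nets. Suppose $\theta$ is Lipschitz on $[0,1]^p$, the covariate density is bounded above and below, and $z^*$ depends on $s$ unknown coordinates. Use an $n^{-1/(s+2)}$-net of such policies and a histogram predictor fitted on separate data. The risk is then $O\big(n^{-1/(s+2)}+(\log n/n)^{3/(p+2)}\big)$, and the first term dominates when $p<3s+4$.

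## 4. The Exact Minimax Rate

Fix $\beta\in(0,1]$ and $L\ge1$. Let $\Phi:[0,1]^p\to\mathbb R^{d\times r}$ be a known $\beta$-Hölder map. Its columns are linearly independent functions, and their span contains the constant policies. Let $\mathcal P$ be the set of laws of $(X,Y)$ such that:

1. $X$ has a density $\varrho$ on $[0,1]^p$ with values in $[1/L,L]$.
2. $\theta$ takes values in $\Theta$, and both $\varrho$ and $\theta$ are $\beta$-Hölder with constant $L$.
3. $z^*(x)=\Phi(x)w^*$ for some $w^*\in\mathbb R^r$.

**Theorem 2 (Minimax Risk).** *Under Assumption 1,*

$$
\inf_{\hat\pi}\sup_{P\in\mathcal P}\mathbb ER(\hat\pi)\asymp
\begin{cases}n^{-1/2}&\text{if the problem is flat,}\\ n^{-\min\{1/2,\gamma\}}&\text{if the problem is curved,}\end{cases}
\qquad\gamma=\frac{2\beta(3p+8\beta)}{(p+4\beta)^2}.
$$

*The lower bounds hold even when $X$ is known to be uniform and $z^*$ is known to be constant.*

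The rate has no logarithmic factors. The exponent is the same for every curved problem, whatever the numbers of variables and constraints. We have $\gamma\ge1/2$ exactly when $4\beta/p\ge(\sqrt5-1)/2$. For $\beta=1$ this means $p\le6$.

### 4.1. An Optimal Procedure

Put $\sigma=\beta/p$ and

$$
\delta_n=n^{-\min\{1/2,\ 4\sigma/(1+4\sigma)\}},\qquad\kappa_n=n^{-4\sigma/(1+4\sigma)^2}.
$$

For $\sigma<1/4$ we have $n^{-\gamma}=\sqrt{\kappa_n}\,\delta_n$ and $n^{-1/2}\le\delta_n\le\kappa_n$.

For $K$ a power of two, divide the cube into $K$ congruent boxes by halving the coordinates in turn. The *histogram* of observations $W_i$ is the function $x\mapsto\frac Kn\sum_iW_i\mathbf 1\{X_i\text{ is in the box of }x\}$. We split the data into a fixed number of equal parts and still write $n$ for their size. Let $\mathcal W=\{w:\Phi(x)w\in\mathcal Z\ \text{for all }x\}$, a compact convex set.

**Algorithm 2 (Estimate the Decision, Then Correct It).**

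1. Estimate $\int\Phi^\top S(\theta)\,dx=(\int\Phi^\top\Phi\,dx)\,w^*$ using the third-order expansion in Lemma 3 of Appendix B. Solve for $w^*$ and project onto $\mathcal W$ to get $\tilde w$. If $\sigma\ge1/4$, return $\Phi\tilde w$.
2. Choose $\kappa\in[\kappa_n,1]$ and $K\asymp\kappa^{-1/(2\sigma)}$. On two fresh parts of the data, form histograms $\hat D_1,\hat D_2$ of the matrix
$$
W=\big[\,G_B(\Phi(X)\tilde w;Y),\ \ \nabla G_B(\Phi(X)\tilde w;Y)\Phi(X)\,\big].
$$
3. With $\mathbf a(w)=(1,w-\tilde w)\in\mathbb R^{1+r}$, return $\Phi\hat w$, where
$$
\hat w\in\operatorname*{argmin}_{w\in\mathcal W}\ \int\langle\hat D_1\mathbf a(w),\hat D_2\mathbf a(w)\rangle\,dx+\kappa|w-\tilde w|^2.
$$

**Proposition 1.** *Under Assumption 1, $\mathbb E|\tilde w-w^*|^2\lesssim\delta_n^2$ uniformly over $\mathcal P$. If $\sigma<1/4$, then uniformly over $\mathcal P$ and $\kappa\in[\kappa_n,1]$,*

$$
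\mathbb E\Big[\|G_B(\Phi\hat w;\theta)\|+|\hat w-w^*|^2+\sqrt\kappa\,|\hat w-w^*|\Big]\lesssim n^{-1/2}+\sqrt\kappa\,\delta_n .
$$

Taking $\kappa=\kappa_n$ attains the curved rate. The last step need not improve the order of $|\tilde w-w^*|$. It removes the part of the error that causes detectable violation or slack. Two spatial scales therefore appear in the rate: one limits how well the decision can be located, and the other limits how well its violations can be detected.

### 4.2. Feasibility at Every Context

We now turn to enforcing the constraints with high probability. Call a procedure *$\eta$-safe* if, under every $P\in\mathcal P$, with probability at least $1-\eta$ it has $G(\hat\pi(x);\theta(x))\le0$ for all $x$.

**Theorem 3 (The Price of Safety).** *Suppose Assumption 1 holds and the problem is fully uncertain. Fix $\eta\in(0,1/10]$ and let $\gamma'=\frac{\beta}{p+2\beta}+\frac{4\beta}{p+4\beta}$. Then*

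$$
n^{-1/2}+n^{-\gamma'}\ \lesssim\ \inf_{\eta\text{-safe }\hat\pi}\ \sup_{P\in\mathcal P}\mathbb ER(\hat\pi)\ \lesssim\ n^{-1/2}+n^{-\gamma'}(\log n)^{\beta/(p+2\beta)}.
$$

*The upper bound holds for every regular problem.*

The exponent $\gamma'$ crosses $1/2$ at the same value of $\beta/p$ as $\gamma$. When $\beta/p$ is smaller, $\gamma'<\gamma$, so safety costs a polynomial factor. Table 1 compares the exponents.

**Table 1.** Exponents of $1/n$ for Lipschitz models ($\beta=1$).

| | $p=6$ | $p=10$ | $p=20$ | $p\to\infty$ |
|---|---|---|---|---|
| Predicting $\theta$ and plugging in | 0.125 | 0.083 | 0.045 | $\sim1/p$ |
| Optimal safe procedure, fully uncertain problem | 0.5 | 0.369 | 0.212 | $\sim5/p$ |
| Optimal procedure, curved problem | 0.5 | 0.388 | 0.236 | $\sim6/p$ |
| Optimal procedure, flat problem | 0.5 | 0.5 | 0.5 | 0.5 |

### 4.3. Degenerate Problems

Consider the linear program with $\mathcal Z=[0,1]\times[-1,1]$, $\mathcal Y=[-1,1]^{2p+3}$, and

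$$
c(z;y)=-z_2,\qquad G_k(z;y)=z_2-y_kz_1,\quad k=1,\dots,2p+3. \tag{2}
$$

It is strictly feasible, but it violates Assumption 1 at $\theta=0$. Its optimal value is $-(\min_k\theta_k)_+$. So plugging in an estimate $\hat\theta$ gives risk $O(\mathbb E|\hat\theta-\theta|)$, and a histogram achieves $O(n^{-\beta/(p+2\beta)})$.

**Proposition 2.** *In problem (2), consider the laws for which $X$ is uniform, $\theta$ is $\beta$-Hölder with constant $L$, and $z^*$ is unique and constant. For every $\chi>0$, the minimax risk over these laws is $\gtrsim n^{-\beta/(p+2\beta)-\chi}$.*

## 5. Discussion

### 5.1. Comparison to Estimation

The rate $\delta_n$ is the classical one for smooth integral functionals (Bickel and Ritov 1988, Birgé and Massart 1995, Robins et al. 2008). Lemma 3 is a vector-valued version of the Haar construction of Kerkyacharian and Picard (1996), and we prove it only for completeness. The use of two independent histograms follows split-sample instrumental variables (Angrist and Krueger 1995).

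The closest statistical work is Kennedy et al. (2024). They find the minimax rate for a treatment effect that is simpler than its nuisance functions. Our black-box formulation is that of Balakrishnan et al. (2023), and the response $V$ is a standard orthogonal pseudo-outcome (Foster and Syrgkanis 2023). In these works, nuisance error affects the estimate at second order. Here the nuisance also enters the *loss*, through the constraint normals. This produces the third-order law and the exponent $\gamma$, which to our knowledge are new.

Our lower bounds compare mixtures, as in Robins et al. (2009). We cannot perturb disjoint cells independently, because the conditional mean must stay on one curved level set of $S$ at every context. We instead use overlapping random fields at two scales and a mutual-information bound. The polynomial argument for Proposition 2 follows the proof by Minsky and Papert (1969) that intersections of two halfspaces have unbounded threshold degree.

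### 5.2. CSO with Uncertain Constraints

Bertsimas and Kallus (2020) develop local weighting for CSO. Ban and Rudin (2019) and Elmachtoub and Grigas (2022) train on decision cost, and Hu et al. (2022) compare integrated and plug-in rates for linear costs over a known feasible set.

For contextual chance constraints, Rahimian and Pagnoncelli (2023) use local weights, and Yang et al. (2026) add a Lipschitz localization penalty. Such guarantees come from localizing in $x$ and do not exploit a simple optimal policy. Liu (2026) discusses the difficulties that uncertain constraints create for decision-focused learning.

The role of flat level sets is familiar from the theory of elicitable functionals (Gneiting 2011), and our flat-case procedure uses an identification function in that sense. In offline reinforcement learning, Zhan et al. (2022) obtain guarantees by assuming that both the primal and the dual solution are simple. We assume only a simple primal solution. By Lemma 2, the multipliers in our hard instances vary with the context.

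## 6. Concluding Remarks

In regular problems, a simple optimal policy remains valuable under stochastic constraints, but it removes the need for prediction only when the problem is flat. In every curved problem, prediction error enters at third order, and Theorem 2 gives the exact resulting dependence on dimension.

Our upper bounds are local in $\theta$ and need the tuning inputs $\beta$ or $\varepsilon$. The sharp Hölder rates cover linear decision rules, $\beta\le1$, and a Hölder covariate density. We do not determine sharp Hölder rates for nonparametric policy classes or rough densities. We also do not know whether a greedily grown forest can attain these rates.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Fix $\theta\in\Theta$. Put $\Delta=z-S(\theta)$, $\mathcal L=c+\lambda^\top G_B$ and $M=1+\max_{k,\theta}\lambda_k(\theta)$. The convex function $\mathcal L$ is minimized at $S(\theta)$. Define the convex function

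$$
\varphi(z)=c(z;\theta)-c(S(\theta);\theta)+M\sum_kG_k(z;\theta)_+ .
$$

For $k\in B$ we have $M(G_k)_+-\lambda_kG_k\ge\min\{1,\lambda_k\}|G_k|$. Hence

$$
\varphi(z)\gtrsim\mathcal L(z)-\mathcal L(S(\theta))+|G_B(z;\theta)|.
$$

For small $\Delta$ we have $|G_B|\ge|G_B|^2$, so the right side is at least $\frac12\Delta^\top H\Delta+|A\Delta|^2-O(|\Delta|^3)$. This is $\gtrsim|\Delta|^2$, since $H\succeq0$ and $H$ is positive definite on $\ker A$. Convexity of $\varphi$ and compactness of $\mathcal Z$ extend $\varphi\gtrsim|\Delta|^2$ to all of $\mathcal Z$. Thus $\mathbb E\ell\lesssim\mathbb E\varphi\le MR$.

Conversely, $c(z;\theta)-c(S(\theta);\theta)=\mathcal L(z)-\mathcal L(S(\theta))-\lambda^\top G_B\lesssim\ell$. For $k\in B$ we have $(G_k)_+\le\ell$. For $k\notin B$ the slack at $S(\theta)$ is bounded below, so $(G_k)_+\lesssim|\Delta|^2$. ∎

**Proof of Lemma 2.** We have $S(\theta+\tau v)=S(\theta)+\tau^2b/2+O(\tau^3)$. Substitute this into $G_B=0$ and $\nabla c+\nabla G_B^\top\lambda=0$. Since $c$ and $G$ are affine in $\theta$, the coefficients of $\tau^2$ give

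$$
Ab=0,\qquad Hb+2\dot A^\top\dot\lambda+A^\top\ddot\lambda=0,
$$

where $\ddot\lambda=\lambda''(\theta)[v,v]$. Multiplying the second equation by $b^\top$ gives the stated identity. If $b=0$, the second equation gives the range condition. If the range condition holds, or if $\dot Ab=0$, then $b^\top Hb=0$. Since $b\in\ker A$, this forces $b=0$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1. Flat Problems

**Proof of Theorem 1, part 1, and of the flat upper bound in Theorem 2.** Write $\theta=\theta^\circ+u+Jy$, where $u\in\ker S'(\theta^\circ)$, $y\in\mathbb R^d$, and $J$ is a right inverse of $S'(\theta^\circ)$. By the implicit function theorem, the level set $\{S=z\}$ is locally a graph $y=\psi(z,u)$.

Differentiate $S(\theta^\circ+u+J\psi(z,u))=z$ twice along a direction in $u$. This gives $S''[v,v]+S'J\,\partial_u^2\psi=0$ for a vector $v\in\ker S'$. The first term vanishes by flatness, and $S'J$ is invertible. So $\psi$ is affine in $u$.

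Define $U(z;\theta)=\psi(z,u)-y$, extended affinely to all $\theta\in\mathbb R^q$. Then $U(S(\theta);\theta)=0$ on $\Theta$ and $\nabla U(z^\circ;\theta^\circ)=I$. So on a small closed ball $\mathcal N\supseteq S(\Theta)$,

$$
\langle U(z;\theta),z-S(\theta)\rangle\ge\tfrac12|z-S(\theta)|^2\qquad(\theta\in\Theta).
$$

Keep only the policies in the class with values in $\mathcal N$. Let $\hat\pi$ minimize $\max_{\pi'}T(\pi,\pi')$, where

$$
T(\pi,\pi')=\frac1n\sum_i\big\langle U(\pi(X_i);Y_i)+U(\pi'(X_i);Y_i),\ \pi(X_i)-\pi'(X_i)\big\rangle .
$$

Put $\Omega=\sup_\pi\{\frac14\|\pi-z^*\|^2-T(\pi,z^*)\}$. By antisymmetry, $\max_{\pi'}T(z^*,\pi')\le\Omega$. Hence $T(\hat\pi,z^*)\le\Omega$, and so $\|\hat\pi-z^*\|^2\le8\Omega$.

The summands of $T(\pi,z^*)$ are bounded. They have mean at least $\frac12\|\pi-z^*\|^2$ and second moment $\lesssim\|\pi-z^*\|^2$. For finite $\Pi$, Bernstein's inequality and a union bound give $\mathbb E\Omega\lesssim\log(2|\Pi|)/n$.

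For $\pi=\Phi w$, we have $T-\mathbb ET=\langle E_n(w),w-w^*\rangle$. Here $E_n$ is a centered average of bounded functions that are Lipschitz in $w$. Dudley's entropy bound gives $\mathbb E\sup_w|E_n(w)|^2\lesssim1/n$, so $\mathbb E\Omega\lesssim1/n$.

In both cases, Lemma 1 gives $R(\hat\pi)\lesssim\|\hat\pi-z^*\|$, which completes the proof. ∎

### B.2. Black-Box Predictions

**Proof of Theorem 1, part 2.** Put $h_n=\log(2|\Pi|)/n$. We use a standard consequence of Bernstein's inequality. With bounded responses and regression function $\mu$, least squares over at most $|\Pi|$ bounded functions $f$ satisfies

$$
\mathbb E\|\hat f-\mu\|^2\lesssim\min_f\|f-\mu\|^2+h_n. \tag{3}
$$

The policy within $\alpha$ of $z^*$ survives step 1. Every survivor has $|\pi-z^*|\lesssim\varepsilon$ pointwise. Since $G_B(z^*;\theta)=0$, every survivor satisfies

$$
G_B(\pi;\theta)=\tilde A(\pi-z^*)+O(\varepsilon|\pi-z^*|). \tag{4}
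$$

Taylor's theorem gives $\mathbb E[V\mid X]=z^*+O(\varepsilon^2)$. So (3) yields $\mathbb E\|\tilde\pi-z^*\|^2\lesssim\varepsilon^4+\alpha^2+h_n$. Given $\tilde\pi$, equation (4) shows that $\mathbb E[W\mid X]=\tilde Az^*+O(\varepsilon|\tilde\pi-z^*|)$.

Now apply (3) to the response $(\varepsilon V,W)$ and the functions $(\varepsilon\pi,\tilde A\pi)$. We get

$$
\mathbb E\big[\varepsilon^2\|\hat\pi-z^*\|^2+\|\tilde A(\hat\pi-z^*)\|^2\big]\lesssim\varepsilon^6+\alpha^2+h_n .
$$

By (4), $\ell(\hat\pi,\theta)\lesssim|\tilde A(\hat\pi-z^*)|+\varepsilon|\hat\pi-z^*|$. Lemma 1 completes the proof. ∎

### B.3. Hölder Models

In this subsection, integrals and norms use Lebesgue measure, which is equivalent to the covariate law up to constants. Let $P_K$ denote averaging over the $K$ boxes.

Suppose $W$ is bounded and $u(x)=\varrho(x)\mathbb E[W\mid X=x]$ is $\beta$-Hölder. Then $|u-P_Ku|\lesssim K^{-\sigma}$, and the histogram $\hat u_K$ has mean $P_Ku$. For a fixed function $\phi$, the integral $\int\langle\phi,\hat u_K\rangle$ is the sample mean of $\langle P_K\phi(X_i),W_i\rangle$. Therefore

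$$
\operatorname{Var}\int\langle\phi,\hat u_K\rangle\lesssim\|\phi\|^2/n,\qquad\sup_x\mathbb E|\hat u_K(x)-P_Ku(x)|^2\lesssim K/n. \tag{5}
$$

**Lemma 3 (Integral Functionals).** *Suppose in addition that $u$ takes values in a known compact convex set $\mathcal U$, and that $F$ is smooth near $\mathcal U$. Then $\int F(u)$ can be estimated with mean squared error $\lesssim\delta_n^2$.*

**Proof.** Choose powers of two $K_0\le K_1\le K_2\le K_3$ with

$$
K_0\asymp n^{1/(1+2\sigma)},\quad K_1\asymp n,\quad K_2\asymp\sqrt{nK_3},\quad K_3\asymp\max\{n,n^{2/(1+4\sigma)}\}.
$$

Then $K_3^{-2\sigma}\lesssim\sqrt{K_3}/n\asymp\delta_n$. Since $K_3\lesssim n^2$, we also have $K_1^{-\sigma}K_2^{-2\sigma}\lesssim K_3^{-2\sigma}$.

Let $\bar u$ be a histogram with $K_0$ boxes, projected pointwise onto $\mathcal U$, and put $e=u-\bar u$. Rosenthal's inequality gives $\sup_x\mathbb E|e(x)|^8\lesssim n^{-8\sigma/(1+2\sigma)}\le\delta_n^2$. So $F(u)$ may be replaced by its cubic Taylor polynomial at $\bar u$.

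Condition on $\bar u$. Write $F_k=F^{(k)}(\bar u)$ and $e_j=P_{K_j}e$. The forms $F_k$ are constant on the boxes of all four partitions. Orthogonality of the projections gives

$$
\int F_1[e]=\int F_1[e_1],\qquad\int F_2[e,e]=\int F_2[e_3,e_3]+O(K_3^{-2\sigma}).
$$

With $g=e-e_2$, it also gives

$$
\begin{aligned}
\int F_3[e,e,e]&=\int F_3[e_2,e_2,e_2]+3\int F_3[e_1,g,g]+O(K_1^{-\sigma}K_2^{-2\sigma}),\\
\int F_3[e_1,g,g]&=\int F_3[e_1,e_3,e_3]-\int F_3[e_1,e_2,e_2]+O(K_3^{-2\sigma}).
\end{aligned}
$$

It thus suffices to estimate

$$
\int\Big\{F(\bar u)+F_1[e_1]+\tfrac12F_2[e_3,e_3]+\tfrac16F_3[e_2,e_2,e_2]+\tfrac12F_3[e_1,e_3,e_3]-\tfrac12F_3[e_1,e_2,e_2]\Big\}.
$$

In the $l$-th slot of each form, replace $e_j$ by $\hat u_{K_j}-\bar u$, computed from the $l$-th of three fresh parts of the data. The resulting estimator is unbiased.

Apply the law of total variance to the last slot first, then to the others, and use (5). A cubic term whose first two slots have $K$ and $K'$ boxes has variance $\lesssim n^{-1}(1+K/n)(1+K'/n)$. The quadratic term has variance $\lesssim n^{-1}(1+K_3/n)$, and the linear term has variance $\lesssim n^{-1}$. For the terms displayed, each bound is $\lesssim K_3/n^2\asymp\delta_n^2$. ∎

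**Proof of Proposition 1.** Apply Lemma 3 with $W=(1,Y,\Phi(X))$, so that $u=\varrho\,(1,\theta,\Phi)$. Take

$$
\mathcal U=\{t(1,\theta,M):t\in[1/L,L],\ \theta\in\Theta,\ |M|\le\sup|\Phi|\},\qquad F(t,y,M)=(M/t)^\top S(y/t).
$$

The set $\mathcal U$ is compact and convex, and $\int F(u)=(\int\Phi^\top\Phi)w^*$. This proves the first claim.

Now let $\sigma<1/4$ and condition on $\tilde w$. Put $h=|\tilde w-w^*|$, $u=|\hat w-\tilde w|$, $\mathbf a^*=\mathbf a(w^*)$ and $\hat{\mathbf a}=\mathbf a(\hat w)$. For the matrix $W$ in step 2, define

$$
D=\varrho\,\mathbb E[W\mid X=\cdot],\qquad\bar D=P_KD,\qquad N_l=\hat D_l-\bar D,\qquad\Xi=\int N_1^\top N_2 .
$$

The function $D$ is $\beta$-Hölder uniformly in $\tilde w$, so $|D-\bar D|\lesssim\sqrt\kappa$. By Taylor's theorem,

$$
|\varrho\,G_B(\Phi w;\theta)-D\mathbf a(w)|\lesssim|w-\tilde w|^2\qquad(w\in\mathcal W). \tag{6}
$$

In particular, $\|\bar D\mathbf a^*\|\le\|D\mathbf a^*\|\lesssim h^2$. The objective in step 3 equals

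$$
\|\bar D\mathbf a\|^2+\int\langle\bar D\mathbf a,(N_1+N_2)\mathbf a\rangle+\mathbf a^\top\Xi\mathbf a+\kappa|w-\tilde w|^2 .
$$

The functions $\bar D\mathbf a$ lie in a fixed space of dimension at most $r+1$. Apply (5) to an orthonormal basis of that space. It follows that, for all $w\in\mathcal W$, the second term is at most $\xi\|\bar D\mathbf a\|$ in absolute value, for a random variable $\xi$ with $\mathbb E\xi^2\lesssim1/n$.

Conditioning on $N_1$ and using both parts of (5) gives $\mathbb E|\Xi|^2\lesssim K/n^2$. Since $\kappa\ge\kappa_n$, the variable $\zeta=|\Xi|/\kappa$ satisfies $\mathbb E\zeta^2\lesssim\delta_n^2$.

Put $y=\|\bar D\hat{\mathbf a}\|$. Comparing the objective at $\hat w$ and at $w^*$ gives

$$
y^2+\kappa u^2\lesssim h^4+\kappa h^2+\xi(y+h^2)+\kappa\zeta(u+h).
$$

Hence $y+\sqrt\kappa\,u\lesssim\Lambda$, where $\Lambda=h^2+\sqrt\kappa(h+\zeta)+\xi$. Since $u$ is bounded and $\min\{1,h^4/\kappa\}\le h^2/\sqrt\kappa$, we also get

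$$
u^2\lesssim h^2/\sqrt\kappa+\zeta^2+\xi^2/\kappa .
$$

Now use $n^{-1/2}\le\delta_n\le\kappa$. Both $\mathbb E\Lambda$ and $\mathbb Eu^2$ are then $\lesssim n^{-1/2}+\sqrt\kappa\,\delta_n$. Finally,

$$
\|D\hat{\mathbf a}\|\le\|D\mathbf a^*\|+\|\bar D(\hat{\mathbf a}-\mathbf a^*)\|+\|(D-\bar D)(\hat{\mathbf a}-\mathbf a^*)\|\lesssim h^2+y+\sqrt\kappa(u+h)\lesssim\Lambda .
$$

By (6), $\|G_B(\Phi\hat w;\theta)\|\lesssim\Lambda+u^2$. Since $|\hat w-w^*|\le u+h$, the second claim follows. ∎

**Proof of the curved upper bound in Theorem 2.** Combine Lemma 1 and Proposition 1. Use $\Phi\tilde w$ if $\sigma\ge1/4$, and $\Phi\hat w$ with $\kappa=\kappa_n$ otherwise. ∎

**Proof of the upper bound in Theorem 3.** First let $\sigma<1/4$. Take

$$
\kappa=\max\{\kappa_n,(\log n/n)^{2\sigma/(1+2\sigma)}\},\qquad\rho=n^{-1/2}+\sqrt\kappa\,\delta_n .
$$

For $n\ge3$, the first entry of the maximum is the larger one only if $\gamma>1/2$. So $\rho$ is bounded by a constant times the claimed rate. Also $\rho\lesssim\kappa$.

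Let $\tilde\theta$ average $Y$ over each of about $(n/\log n)^{1/(1+2\sigma)}$ boxes, projected onto $\Theta$. Put $v=\hat w-w^*$. Apply Bernstein's inequality and a union bound to $\tilde\theta$, and Markov's inequality to Proposition 1. With probability at least $1-\eta$,

$$
\sup|\tilde\theta-\theta|\lesssim\sqrt\kappa,\qquad\|G_B(\Phi\hat w;\theta)\|+\sqrt\kappa|v|\lesssim\rho .
$$

On this event $|v|\lesssim\sqrt\kappa$. So, as in (4), $G_B(\Phi\hat w;\theta)=\tilde A\Phi v+O(\sqrt\kappa|v|)$ pointwise. Let $M=\kappa I+\int(\tilde A\Phi)^\top\tilde A\Phi$. Then $|M^{1/2}v|\lesssim\rho$. By Lemma 1, for every $x$ and $k$,

$$
G_k(\Phi(x)\hat w;\theta(x))_+\lesssim\rho\big(1+|\tilde A(x)\Phi(x)M^{-1/2}|\big)=:\mu(x).
$$

The function $\mu$ is computed from the data. It always satisfies $\int\mu\le\rho(1+\sqrt r)$, because $\int|\tilde A\Phi M^{-1/2}|^2\le r$.

Return $(1-\tau)\Phi\hat w+\tau z^{\rm s}$, where $\tau(x)=\min\{1,C\mu(x)\}$ and $C$ is large. By convexity, this policy is feasible everywhere on the event. Its risk exceeds that of $\Phi\hat w$ by $O(\int\tau)=O(\rho)$, and $\mathbb ER(\Phi\hat w)\lesssim\rho$.

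If $\sigma\ge1/4$, apply the same adjustment to $\Phi\tilde w$ with $\mu\equiv n^{-1/2}$. ∎

## Appendix C. Proofs of the Lower Bounds

Let $\theta^\dagger$ be interior to the convex hull of $\mathcal Y$. It is the mean of a finitely supported law $\nu$ on $\mathcal Y$ with nonsingular covariance $\Sigma$. For $\theta$ near $\theta^\dagger$, let $\nu_\theta$ have density $1+(\theta-\theta^\dagger)^\top\Sigma^{-1}(y-\theta^\dagger)$ with respect to $\nu$. This law has mean $\theta$, is affine in $\theta$, and satisfies

$$
\mathrm{KL}(\nu_\theta\,\|\,\nu_{\theta'})\lesssim|\theta-\theta'|^2. \tag{7}
$$

In Sections C.1 and C.2, $X$ is uniform and $Y\mid X=x$ has law $\nu_{\theta(x)}$.

### C.1. A Two-Scale Construction

If the problem is curved, there are $\theta^\dagger$ in the interior of $\Theta$ and $v\in\ker S'(\theta^\dagger)$ with $b=S''(\theta^\dagger)[v,v]\ne0$. By Lemma 2, $\dot Ab\ne0$.

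**Lemma 4.** *For a curved problem there is $a_0>0$ with the following property. Let $0<\sqrt\delta\le\varepsilon\le a_0$. Let $K=k^p$ and $K'=(k')^p$, where $k,k'$ are positive integers. Suppose*

$$
\max\Big\{\frac nK,\ \frac{n\varepsilon^2}{K'},\ \frac{n^2\delta^2}K,\ \frac{n^2\delta^2\varepsilon^4}{K'}\Big\}\le a_0. \tag{8}
$$

*Then there are two decisions $z_0,z_1$, depending only on $\varepsilon$ and $\delta$, and a family of laws such that:*

1. *Each law has $z^*\equiv z_0$ or $z^*\equiv z_1$.*
2. *Each law has $|\theta(x)-\theta^\dagger|\lesssim\varepsilon$, and $\theta$ has $\beta$-Hölder constant $\lesssim\varepsilon(k')^\beta+\sqrt\delta\,k^\beta$.*
3. *Every procedure has $\mathbb ER(\hat\pi)\gtrsim\varepsilon\delta$ under some law in the family.*

**Proof.** *Step 1: Two level sets with a common mean.* Put $z_1=S(\theta^\dagger)$. Since $S$ is a submersion, there is a local diffeomorphism $\Psi$ with $\Psi(0)=\theta^\dagger$ and $S(\Psi(y))=z_1+y_{1:d}$. The first $d$ entries of $\mathbf e=\Psi'(0)^{-1}v$ vanish.

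Let $t,s$ be independent and uniform on $[-1,1]$. Define

$$
\theta_1(t,s)=\Psi\big((\varepsilon t+\sqrt\delta s)\mathbf e\big),\qquad\theta_0(t)=\Psi(y+\varepsilon t\mathbf e).
$$

Since $\mathbb Es=0$, we have $\mathbb E\theta_1=\mathbb E\Psi(\varepsilon t\mathbf e)+O(\delta)$. On a fixed small ball, the derivative of $y\mapsto\mathbb E\Psi(y+\varepsilon t\mathbf e)$ is close to $\Psi'(0)$. So the inverse function theorem provides $y=O(\delta)$ with $\mathbb E\theta_0=\mathbb E\theta_1$. Fix this $y$ and put $z_0=z_1+y_{1:d}$. Then $S(\theta_\omega)\equiv z_\omega$ for $\omega=0,1$.

Write $\bar\theta_1(t)=\mathbb E_s\theta_1(t,s)$ and $\bar\theta_0=\theta_0$. The function $\bar\theta_1-\bar\theta_0$ has mean zero. Its derivative is

$$
\varepsilon\big\{\mathbb E_s\Psi'((\varepsilon t+\sqrt\delta s)\mathbf e)-\Psi'(y+\varepsilon t\mathbf e)\big\}\mathbf e=O(\varepsilon\delta).
$$

Therefore

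$$
|\bar\theta_1(t)-\bar\theta_0(t)|\lesssim\varepsilon\delta. \tag{9}
$$

Next, $\theta_1(t,s)-\bar\theta_1(t)=\sqrt\delta\,sv+O(\varepsilon\sqrt\delta)$. Expand $S$ around $\bar\theta_1(t)$ and average over $s$. This gives $z_1=S(\bar\theta_1(t))+\delta b/6+O(\varepsilon\delta)$. With (9), we obtain

$$
z_0-z_1=-\delta b/6+O(\varepsilon\delta). \tag{10}
$$

*Step 2: No decision suits both.* Let $\bar\ell_\omega(z,t)=|G_B(z;\bar\theta_\omega(t))|+|z-z_\omega|^2$. Fix $t$ with $|t|\ge1/2$, and put $m_\omega=\bar\theta_\omega(t)-\bar\theta_\omega(-t)$.

The affine function $G_B(z_\omega;\cdot)$ vanishes at all values of $\theta_\omega$, so $\Gamma(z_\omega)m_\omega=0$. Also $m_1=2\varepsilon tv+O(\varepsilon^2)$. By (10),

$$
\Gamma(z_0)(m_1-m_0)=(\Gamma(z_0)-\Gamma(z_1))m_1=-\tfrac13t\,\varepsilon\delta\,\dot Ab+O(\varepsilon^2\delta).
$$

By (9), $|m_1-m_0|\lesssim\varepsilon\delta$. So for every $z\in\mathcal Z$,

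$$
\begin{aligned}
\sum_{\omega,\pm}\bar\ell_\omega(z,\pm t)&\ge|\Gamma(z)(m_1-m_0)|+|z-z_0|^2\\
&\ge\tfrac16|\dot Ab|\varepsilon\delta-O(\varepsilon^2\delta)-O(\varepsilon\delta)|z-z_0|+|z-z_0|^2\ \gtrsim\ \varepsilon\delta .
\end{aligned}
$$

At least one of the four terms is therefore $\gtrsim\varepsilon\delta$. Hence there is $a_1>0$ such that, for independent uniform $\omega$ and $t$,

$$
\mathbb P\big(\bar\ell_\omega(z,t)\ge a_1\varepsilon\delta\big)\ge1/8\quad\text{for every }z\in\mathcal Z. \tag{11}
$$

*Step 3: Random fields with exactly uniform marginals.* Place independent uniform $[0,1]$ variables at the vertices of the grid of side $1/k$. Let $T(x)$ be their multilinear interpolation, and let $F_x$ be the distribution function of $T(x)$. Put $s(x)=2F_x(T(x))-1$. Then $s(x)$ is uniform on $[-1,1]$ for every $x$.

Some interpolation weight is at least $2^{-p}$, so $T(x)$ has density at most $2^p$. For every realization, $|T(x)-T(x')|\lesssim k|x-x'|$. These two facts give $\sup|F_x-F_{x'}|\lesssim k|x-x'|$. Hence

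$$
|s(x)-s(x')|\lesssim\min\{1,k|x-x'|\}\le(k|x-x'|)^\beta .
$$

The value $s(x)$ is determined by $2^p$ vertex variables. These affect the field only on a set $N_x$ of volume at most $3^p/K$.

Build an independent field $t(x)$ in the same way on the grid of side $1/k'$. Under hypothesis $0$, put $\theta(x)=\theta_0(t(x))$. Under hypothesis $1$, put $\theta(x)=\theta_1(t(x),s(x))$. Every realization satisfies claims 1 and 2. Let $P_0,P_1$ be the laws of the data after averaging over the fields.

*Step 4: The two laws are close.* Put $\Delta(x)=\theta_1(t(x),s(x))-\theta_0(t(x))$. Give each observation an independent fair label. Under hypothesis $\omega$, draw $Y$ from $\nu_{2\theta_0(t(X))-\theta^\dagger}$ if the label is $0$, and from $\nu_{\theta^\dagger+2\omega\Delta(X)}$ if it is $1$. Since $\nu_\theta$ is affine in $\theta$, deleting the labels gives $P_\omega$. Write $\mathcal O$ for the labeled data.

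First reveal all covariates, all labels, and the responses with label $0$. Their joint law is the same under both hypotheses. Then reveal the other responses one at a time. Under hypothesis $0$, each has conditional law $\nu$. Under hypothesis $1$, the conditional law of $Y_i$ is $\nu_{\theta^\dagger+2\mathbb E[\Delta(X_i)\mid\text{past}]}$.

The covariate and label of observation $i$ are independent of the fields and of the other observations. So the chain rule, (7), and Jensen's inequality give

$$
\mathrm{KL}(P_1\|P_0)\lesssim n\int\mathbb E\big|\mathbb E[\Delta(x)\mid\mathcal O]\big|^2dx, \tag{12}
$$

with expectations under hypothesis $1$.

Let $I$ denote mutual information. Under either hypothesis,

$$
I(t(x);\mathcal O)\lesssim n\varepsilon^2/K',\qquad I\big(s(x);\mathcal O\mid t(\cdot)\big)\lesssim n\delta/K. \tag{13}
$$

To prove the first bound, replace $t(x)$ by the vertex variables that determine it, and condition on all other vertex variables. By independence, this can only increase the information. The conditional information is at most the largest divergence between two settings of the local variables. Changing them changes the response mean by $O(\varepsilon)$ on a set of volume $O(1/K')$, so (7) gives the bound. The second bound is proved in the same way, with changes of size $O(\sqrt\delta)$ on $N_x$.

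Now split $\Delta=(\theta_1-\bar\theta_1)+(\bar\theta_1-\theta_0)$. The first part is $O(\sqrt\delta)$ and is centered given $t(\cdot)$. The second is a centered function of $t(x)$, and it is $O(\varepsilon\delta)$ by (9).

By Pinsker's inequality, a centered function $\phi(T)$ bounded by $M$ satisfies $\mathbb E|\mathbb E[\phi(T)\mid\mathcal O]|^2\le2M^2I(T;\mathcal O)$. Apply this to the second part directly, and to the first part conditionally on $t(\cdot)$. Then (12) and (13) give

$$
\mathrm{KL}(P_1\|P_0)\lesssim\frac{n^2\delta^2}K+\frac{n^2\delta^2\varepsilon^4}{K'}. \tag{14}
$$

*Step 5: The risk.* Fix $x$, and let $E_x$ be the event that no $X_i$ falls in $N_x$. Its complement has probability $O(n/K)$. On $E_x$, the variable $s(x)$ is still uniform given the data and $t(\cdot)$. Since $|G_B|$ is convex in $\theta$, Jensen's inequality gives

$$
\mathbb E_\omega\,\ell(\hat\pi(x),\theta(x))\ge\mathbb E_\omega\big[\mathbf 1_{E_x}\bar\ell_\omega(\hat\pi(x),t(x))\big].
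$$

Take $a_0$ small. Then $\mathbb P(E_x^c)\le1/32$. Under either hypothesis, consider the joint law of the data and $t(x)$. By (8), (13), (14) and Pinsker's inequality, it is within $1/32$ in total variation of $P_0\otimes\mathrm{Unif}[-1,1]$.

By (11), the average over $\omega$ of the right side above is at least $a_1\varepsilon\delta/16$. Integrate over $x$ and apply Lemma 1 to get claim 3. ∎

### C.2. Consequences

**Proof of Theorem 1, part 3.** Apply Lemma 4 with $p=1$ and $\delta=\varepsilon^2$. For any $n$, condition (8) holds once $k$ and $k'$ are large. Take $\tilde\theta\equiv\theta^\dagger$ and $\Pi=\{z_0,z_1\}$, and rescale $\varepsilon$ by a constant. ∎

**Proof of the lower bounds in Theorem 2.** Differentiating $G_B(S(\theta);\theta)=0$ gives $\Gamma(z^\circ)=-AS'(\theta^\circ)\neq0$. Pick $v^\circ$ with $\Gamma(z^\circ)v^\circ\ne0$, and let $\tau=an^{-1/2}$ with $a$ small. For every $z\in\mathcal Z$,

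$$
\ell(z,\theta^\circ)+\ell(z,\theta^\circ+\tau v^\circ)\ge\tau|\Gamma(z)v^\circ|+|z-z^\circ|^2\gtrsim\tau .
$$

By (7), applied at $\theta^\circ$, the data laws with these two constant means have divergence $O(a^2)$. Le Cam's two-point argument gives the bound $n^{-1/2}$ for every regular problem.

Now let the problem be curved with $\gamma<1/2$. Equivalently, $(1+4\sigma)^2<2(1+2\sigma)$, which implies $\sigma<1/4$. In Lemma 4, take $K\ge K'$ with

$$
K\asymp n^{2/(1+4\sigma)},\quad K'\asymp n^{2/(1+4\sigma)^2},\quad\delta=a^2K^{-2\sigma},\quad\varepsilon=a(K')^{-\sigma}.
$$

The four quantities in (8) are $o(1)$, $o(1)$, $O(a^4)$ and $O(a^8)$. The Hölder constant is $O(a)$. So for small $a$ and large $n$, the lemma applies and its laws belong to $\mathcal P$. It gives risk $\gtrsim\varepsilon\delta\asymp n^{-\gamma}$. ∎

**Proof of the lower bound in Theorem 3.** By Theorem 2 we may assume $\gamma'<1/2$, so $\sigma<1/4$. Take $K$ and $\delta$ as in the previous proof. Take $K'=(k')^p\asymp n^{1/(1+2\sigma)}$ and $\varepsilon=a(K')^{-\sigma}$. Then $\varepsilon\delta\asymp n^{-\gamma'}$ and $\delta=o(\varepsilon)$.

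Put $\vartheta_1(s)=\Psi(\sqrt\delta s\mathbf e)$ and $\vartheta_0=\mathbb E\vartheta_1(s)$. As in Step 1, their solutions satisfy $z_0-z_1=-\delta b/6+O(\delta^{3/2})$. Let $P_0$ be the data law for $\theta\equiv\vartheta_0$, and let $P_1$ be the mixture for $\theta(x)=\vartheta_1(s(x))$. Step 4, without the field $t$, gives $\mathrm{KL}(P_1\|P_0)\lesssim n^2\delta^2/K\lesssim a^4$.

Full uncertainty persists on $\Theta$ and provides a smooth vector field $u(\theta)$ with the following effect at $z=S(\theta)$. It adds $b$ to $\nabla G_1$, adds $-\lambda_1(\theta)b$ to $\nabla c$, and leaves $G_B$ and the other active gradients unchanged. The KKT conditions are preserved. So for small $\tau$ we have $S(\theta+\tau u(\theta))=S(\theta)$ and

$$
G_1(z;\theta+\tau u(\theta))=G_1(z;\theta)+\tau\langle b,z-S(\theta)\rangle+O(|\tau||z-S(\theta)|^2). \tag{15}
$$

Fix $x$. Under either hypothesis, replace $\theta(x')$ by

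$$
\theta(x')\pm\varepsilon(1-k'|x'-x|)_+\,u(\theta(x')).
$$

For small $a$ the modified laws lie in $\mathcal P$. Given the field $s$, the modification has divergence $\lesssim n\varepsilon^2/K'\lesssim a^2$. Also, $s(x)$ is independent of the data on $E_x$, whose probability tends to one.

Draw the data from $P_0$, and draw $s$ uniformly and independently. Consider the six parameters

$$
\vartheta\pm\varepsilon u(\vartheta),\qquad\vartheta\in\{\vartheta_0,\vartheta_1(s),\vartheta_1(-s)\}.
$$

By safety and the preceding bounds, $z=\hat\pi(x)$ is feasible for each of them with probability at least $1-\eta-O(a)-o(1)$. So it is feasible for all six with probability at least $1/4$. On this event, (15) gives

$$
\varepsilon|\langle b,z-S(\vartheta)\rangle|\le-G_1(z;\vartheta)+O(|z-S(\vartheta)|^2) \tag{16}
$$

for all three values of $\vartheta$. For $\vartheta=\vartheta_0$, this says $\varepsilon|\langle b,z-z_0\rangle|\lesssim\ell(z,\vartheta_0)$.

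The midpoint of $\vartheta_1(s)$ and $\vartheta_1(-s)$ is within $O(\delta)$ of $\vartheta_0$. The function $G_1(z_1;\cdot)$ vanishes at both the midpoint and $\vartheta_0$. So the values of $G_1(z;\cdot)$ at these two points differ by $O(\delta|z-z_1|)$. Averaging (16) over $\vartheta_1(\pm s)$ therefore gives $\varepsilon|\langle b,z-z_1\rangle|\lesssim\ell(z,\vartheta_0)+\delta^2$.

Adding the two bounds yields $\varepsilon\delta\lesssim\ell(z,\vartheta_0)+\delta^2$, and hence $\ell(z,\vartheta_0)\gtrsim\varepsilon\delta$. Integrate over $x$ and apply Lemma 1 under $P_0$. ∎

### C.3. The Degenerate Program

**Proof of Proposition 2.** Fix an integer $J\ge2$. Let $Q_1=(0,1)^2$ and $Q_0=\{u\in(-1,1)^2:\min(u_1,u_2)<0\}$. We first show that there are finitely supported laws $\mu_\omega$ on $Q_\omega$ whose moments of degree less than $J$ agree.

Suppose not. Then the convex hulls of the two sets of monomial vectors are disjoint. By separation, some nonzero polynomial $f$ is nonnegative on $Q_1$ and nonpositive on $Q_0$. Write $f=u_1^jf_1$ with $f_1(0,\cdot)\not\equiv0$. Crossing the line $u_1=0$ at a generic $u_2>0$ shows that $j$ is odd. Crossing it at a generic $u_2<0$ shows that $j$ is even, a contradiction. Choose $\rho\in(0,1)$ such that $|\min(u_1,u_2)|\ge\rho$ on both supports.

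For $l=0,\dots,p$, take the grid of side $1/k$ shifted by $l/((p+1)k)$ in every coordinate. Let $d_l(x)$ be the distance from $x$ to its hyperplanes, and put $\phi_l=\min\{1,2(p+1)k\,d_l\}$. Each coordinate of $x$ can make $\phi_l(x)<1$ for at most one $l$. So at every $x$ some $\phi_l$ equals $1$.

Under hypothesis $\omega$, give each cell of each grid an independent vector $U\sim\mu_\omega$. Set the $l$-th pair of coordinates of $\theta(x)$ to

$$
\theta^{(l)}(x)=\varepsilon\{(1-\phi_l(x))(1,1)+\phi_l(x)U\},
$$

using the cell of grid $l$ that contains $x$. Set the last coordinate to $\varepsilon\rho$. The Hölder constant of $\theta$ is $\lesssim\varepsilon k^\beta$.

Under hypothesis $1$, the smallest coordinate of $\theta$ is $\varepsilon\rho$ everywhere, and $z^*\equiv(1,\varepsilon\rho)$. Under hypothesis $0$, it is negative everywhere, and $z^*\equiv(0,0)$. The risk of a policy $\pi=(\pi_1,\pi_2)$ is at least $\varepsilon\rho-\mathbb E\pi_2$ in the first case and at least $\mathbb E(\pi_2)_+$ in the second. These bounds sum to at least $\varepsilon\rho$.

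Let the last coordinate of $Y$ be deterministic. Draw the pairs independently on $\{\pm1\}^2$ with masses $(1+\langle\theta^{(l)}(x),y\rangle)/4$. Given the covariates, both mixtures factor over grids and cells.

Consider a cell with $N$ observations. Let $Q$ be their product law when $U$ equals a fixed atom of $\mu_0$. The mixture under hypothesis $0$ is at least a constant times $Q$. For any $U$, the likelihood ratio to $Q$ is $\prod_i(1+\psi_i)$, where $\psi_i$ is centered under $Q$, affine in $U$, and $O(\varepsilon)$.

Expand this product. Its terms are orthogonal in $L^2(Q)$. Those with fewer than $J$ factors have the same average under $\mu_0$ and $\mu_1$. So the cell's $\chi^2$-divergence is $\lesssim\sum_{j\ge J}\binom Nj(C\varepsilon^2)^j$.

Put $K=k^p$. There are $O(K)$ cells, and $\mathbb E\binom Nj\le(n/K)^j/j!$. If $n\varepsilon^2\le K$, the total Kullback–Leibler divergence is therefore $\lesssim K(n\varepsilon^2/K)^J$.

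Take $K\asymp n^{1/(1+2\sigma-1/J)}$ and $\varepsilon=aK^{-\sigma}$ with $a$ small. The divergence is $O(a^{2J})$, so Le Cam's argument gives risk $\gtrsim n^{-\sigma/(1+2\sigma-1/J)}$. Choosing $J$ large enough for the given $\chi$ completes the proof. ∎
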